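\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dop}{\mathit{do}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bY}{\mathbf{Y}}

\title{Direct Proofs of the Fundamental Properties of\\
Causal Entropy and Information Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal entropy measures how uncertain a variable of a structural causal model
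(SCM) remains once another variable has been set by intervention. Simoes,
Dastani and van Ommen showed that it is an ordinary conditional entropy in a
stochastically intervened model, and deduced bounds and chain rules from this.
We prove their representation in one paragraph, from the definitions. The
argument is that conditioning leaves the structural equations true, so that a
conditioned solution of the stochastically intervened model is already a
solution of the atomically intervened one. No do-calculus, Markov factorization
or potential outcomes are needed. We also show that the chain rules require
neither the representation nor any other result about causal models.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many learning methods rank variables by how much entropy they remove from a
target. This is how \citet{quinlan} chooses the splits of a decision tree, and
how \citet{tishby} score the relevance of a representation. Under confounding,
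however, a variable can predict a target well while offering no control over
it. \citet{simoes23} therefore introduced causal entropy and causal information
gain, in which interventions take the place of observations. These quantities
have since been used to build a causal information bottleneck \citep{cib}.

Their basic theory is due to \citet{simoes24}. The central result of that
paper, which we treat as its main theorem, is the representation
\[
  H_c(Y \mid Z, \dop(X\sim X')) = H(Y \mid Z, X, \dop(X=X')),
\]
stated there once without $Z$ and once with it. The left side averages over
many atomic interventions, whereas the right side refers to a single stochastic
intervention. The original proof goes through a lemma which composes two
interventions and then quotes the rule that intervening on a parentless
variable amounts to conditioning on it. The chain rules are then derived from
the representation.

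The results below are those of \citet{simoes24}. Our contribution is a simpler
way to prove them:
\begin{itemize}
  \item We obtain the representation, with and without $Z$, by checking that a
    conditioned solution of one model meets the definition of a solution of
    another. No auxiliary result of causal inference is used, and the noise
    variables of the model may be dependent.
  \item We obtain the chain rules by averaging Shannon's chain rule. Stochastic
    interventions drop out of their proofs altogether.
  \item We recover the remaining propositions and corollaries of that paper in
    a few lines, and specify which independence characterizes equality in its
    independence bound.
\end{itemize}

Section~\ref{sec:setting} fixes the notation. Sections~\ref{sec:hc}
and~\ref{sec:ic} state the results on causal entropy and on causal information
gain. Section~\ref{sec:related} compares the argument with the other available
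routes, and Section~\ref{sec:discussion} concludes. The proofs are collected in
the appendix, with that of the main theorem in Appendix~\ref{app:main}.

\section{Formal Setting}
\label{sec:setting}

As in \citet{simoes24}, random variables have finite range. We fix an SCM $\cC$
with endogenous variables $\bV$ and noise variables $\bN$; SCMs, their
solutions and interventions are defined in Appendix~\ref{app:scm}. The letters
$X$, $Y$, $Y_i$ and $Z$ denote subvectors of $\bV$, which may overlap. An empty
$Z$ is dropped from the notation. For $\bY=(Y_1,\dots,Y_n)$ we write
$\bY_{<i}=(Y_1,\dots,Y_{i-1})$. Logarithms are in base $2$, and expectations
run over values of positive probability only.

\subsection{Entropy and Mutual Information}

\begin{definition}[Entropy and Mutual Information \citep{cover}]
\label{def:entropy}
For a joint distribution $p$, the \emph{conditional entropy} of $Y$ given $Z$ is
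\[
  H(Y\mid Z) := -\E_{y,z\sim p}[\log p(y\mid z)].
\]
The \emph{entropy} $H(Y)$ is the case of empty $Z$, and the \emph{mutual
information} is $I(Y;Z):=H(Y)-H(Y\mid Z)$.
\end{definition}

An intervention written after the bar means that $p$ is the corresponding
post-intervention distribution. An event $X=x$ after the bar means that this
distribution is then conditioned on the event. Every distribution satisfies
\begin{align}
  H(Y\mid Z,X) &= \E_{x\sim p_X}[H(Y\mid Z,X=x)], \label{eq:split}\\
  H(\bY) &= \sum_{i=1}^n H(Y_i\mid \bY_{<i}). \label{eq:shannon}
\end{align}
For \eqref{eq:split}, group the terms of the defining expectation by the value
of $X$. For \eqref{eq:shannon}, apply $-\E\log$ to
$p(\mathbf{y})=\prod_i p(y_i\mid\mathbf{y}_{<i})$.

Only the bounds in Section~\ref{sec:bounds} need more, namely the standard
inequalities
\begin{equation}
\label{eq:ineq}
  0\le H(Y\mid Z)\le H(Y), \qquad H(\bY)\le\sum_{i=1}^n H(Y_i).
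\end{equation}
The last one is an equality exactly when the $Y_i$ are mutually independent
\citep[Lemma~2.1.1, Theorems~2.6.5 and~2.6.6]{cover}.

\subsection{Causal Entropy and Causal Information Gain}

An \emph{intervention protocol} for $X$ is a random variable $X'$ which has the
range of $X$ and is independent of $(\bV,\bN)$.

\begin{definition}[Causal Entropy and Information Gain \citep{simoes23,simoes24}]
\label{def:causal}
Given a protocol $X'$, the \emph{conditional causal entropy} and the
\emph{conditional causal information gain} are
\begin{align}
  H_c(Y\mid Z,\dop(X\sim X'))
    &:= \E_{x\sim p_{X'}}[H(Y\mid Z,\dop(X=x))], \label{eq:hc}\\
  I_c(Y\mid Z,\dop(X\sim X'))
    &:= H(Y\mid Z)-H_c(Y\mid Z,\dop(X\sim X')), \label{eq:ic}
\end{align}
where $H(Y\mid Z)$ is computed in $\cC$ itself. For empty $Z$ they are called
the \emph{causal entropy} and the \emph{causal information gain}.
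\end{definition}

From here on, $X'$ is an arbitrary intervention protocol for $X$.

\section{Properties of Causal Entropy}
\label{sec:hc}

We first state the main theorem, and then turn to the bounds and the chain
rule.

\subsection{Causal Entropy and Stochastic Interventions}

\begin{theorem}[Causal Entropy as Conditional Entropy]
\label{thm:main}
For every $x$ with $p_{X'}(x)>0$,
\begin{equation}
\label{eq:law}
  p^{\dop(X=X')}_{\bV\mid X=x}=p^{\dop(X=x)}_{\bV}.
\end{equation}
Moreover, for every $Y$ and every, possibly empty, $Z$,
\begin{equation}
\label{eq:main}
\begin{split}
  H_c(Y\mid Z,\dop(X\sim X'))
    &= \E_{x\sim p_{X'}}[H(Y\mid Z,X=x,\dop(X=X'))]\\
    &= H(Y\mid Z,X,\dop(X=X')).
\end{split}
\end{equation}
\end{theorem}

\begin{remark}[Intuition for Theorem~\ref{thm:main}]
Run the randomized experiment $\dop(X=X')$ many times, and keep the runs in
which $x$ was drawn. These runs obey the same equations as before. Their noise
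is unbiased, since the draw ignored it. They are therefore runs of the
experiment $\dop(X=x)$.
\end{remark}

Writing out the last entropy in \eqref{eq:main} gives the form that is suited
to plug-in estimation.

\begin{corollary}[Causal Entropy as One Expectation]
\label{cor:single}
\[
  H_c(Y\mid\dop(X\sim X'))
  = -\E_{x,y\sim p^{\dop(X=X')}_{X,Y}}\big[\log p^{\dop(X=x)}_Y(y)\big].
\]
\end{corollary}

\subsection{Bounds and Counterexamples}
\label{sec:bounds}

Among the following inequalities, only the last one in \eqref{eq:bounds} relies
on Theorem~\ref{thm:main}.

\begin{proposition}[Bounds on Causal Entropy]
\label{prop:bounds}
We have
\begin{gather}
  0\le H_c(Y\mid Z,\dop(X\sim X'))\le H_c(Y\mid\dop(X\sim X'))
   \le H(Y\mid\dop(X=X')), \label{eq:bounds}\\
  H_c(\bY\mid\dop(X\sim X'))\le\sum_{i=1}^n H_c(Y_i\mid\dop(X\sim X')).
   \label{eq:indep}
\end{gather}
Equality holds in \eqref{eq:indep} exactly when the $Y_i$ are mutually
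independent under $p^{\dop(X=x)}$ for every $x$ with $p_{X'}(x)>0$.
\end{proposition}

\begin{remark}[The Equality Case]
\citet{simoes24} state the equality condition as independence of the $Y_i$,
without naming a distribution. It cannot be read as independence in $\cC$, nor
as independence after $\dop(X=X')$. Indeed, let $X$ and $X'$ be fair bits, and
let $Y_1:=X$ and $Y_2:=X$. Both sides of \eqref{eq:indep} vanish, although
$Y_1$ and $Y_2$ are dependent in both of these senses.
\end{remark}

The observational entropy $H(Y)$ is not an upper bound on the causal entropy,
and the last inequality in \eqref{eq:bounds} can be strict. One model shows
both facts.

\begin{example}
\label{ex:chain}
Consider the chain $X\to Y\to Z$ with binary $X$ and assignments
\[
  X:=N_X,\qquad Y:=X\,N_Y,\qquad Z:=Y \bmod 2,
\]
where $N_X=0$ with probability one and $N_Y$ is uniform on $\{0,1,2,3\}$. Let
$X'$ be a fair bit. Both $Y$ and $Z$ are constant in $\cC$ and under
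$\dop(X=0)$. Under $\dop(X=1)$ their entropies are $2$ and $1$. Hence
\[
  H_c(Y\mid\dop(X\sim X'))=1>0=H(Y),\qquad
  H_c(Z\mid\dop(X\sim X'))=\tfrac12>0=H(Z).
\]
Under $\dop(X=X')$, each of the values $1,2,3$ of $Y$ has probability $1/8$, so
that $H(Y\mid\dop(X=X'))\ge 9/8>1$.
\end{example}

\subsection{The Chain Rule}

By \eqref{eq:hc}, all causal entropies for a given protocol are averages with
the same weights. Linear identities between entropies therefore carry over to
them.

\begin{proposition}[Chain Rule for Causal Entropy]
\label{prop:chain-h}
\begin{equation}
\label{eq:chain-h}
  H_c(\bY\mid\dop(X\sim X'))=\sum_{i=1}^n H_c(Y_i\mid\bY_{<i},\dop(X\sim X')).
\end{equation}
\end{proposition}

The two-variable chain rule is the case $\bY=(Y,Z)$.

\section{Properties of Causal Information Gain}
\label{sec:ic}

We now read off the corresponding facts about causal information gain,
beginning with the properties of mutual information that it lacks.

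\subsection{Negativity and Data Processing}

In Example~\ref{ex:chain},
\[
  I_c(Y\mid\dop(X\sim X'))=-1<-\tfrac12=I_c(Z\mid\dop(X\sim X')).
\]
So causal information gain can be negative. It can also increase along a causal
chain, which rules out a data processing inequality.

\subsection{The Chain Rule and Post-intervention Mutual Information}

\begin{proposition}[Chain Rule for Causal Information Gain]
\label{prop:chain-i}
\[
  I_c(\bY\mid\dop(X\sim X'))=\sum_{i=1}^n I_c(Y_i\mid\bY_{<i},\dop(X\sim X')).
\]
\end{proposition}

\citet{simoes24} also define the \emph{post-intervention mutual information}
\[
  \mathrm{MI}_c(Y\mid Z,\dop(X\sim X'))
  := H_c(Y\mid\dop(X\sim X'))-H_c(Y\mid Z,\dop(X\sim X')).
\]

\begin{proposition}[$\mathrm{MI}_c$ as an Average]
\label{prop:mi}
\[
  \mathrm{MI}_c(Y\mid Z,\dop(X\sim X'))=\E_{x\sim p_{X'}}[I(Y;Z\mid\dop(X=x))].
\]
\end{proposition}

\section{Related Work}
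\label{sec:related}

Causal entropy was defined by \citet{simoes23}, following the work of
\citet{griffiths} on causal specificity. The closest work to ours is
\citet{simoes24}, where \eqref{eq:law} is a separate lemma. Its proof
introduces operators for intervening and for conditioning, and forms a third
model by applying $\dop(X=x)$ after $\dop(X=X')$. It then compares this model
with each side of \eqref{eq:law}. One comparison holds because the second
intervention overrides the first. The other is the rule for parentless
variables, an instance of the second rule of do-calculus
\citep[Section~3.4]{pearl}. That rule is quoted without proof, and it carries
the probabilistic content of the lemma. Our argument needs none of the
operators, the third model, or the rule.

Identity \eqref{eq:law} is the classical justification of randomized
experiments, and we claim no priority for it. We know of two other ways to
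derive it.

The first cancels the factor of $X$ in the factorization of the
post-intervention distribution along the causal graph; see for instance
\citet[Appendix~I]{mlodozeniec}. This is immediate for a model which is
specified by its factorization. For an SCM, one must first prove the causal
Markov property \citep[Theorem~1.4.1]{pearl}, which uses the independence of
the noise variables, and check that the remaining factors agree in the two
intervened models.

The second is the potential outcomes argument, in the tradition of
\citet{rubin}. It constructs a copy $\bV_x$ of the variables for each $x$, all
on one probability space. It then establishes consistency, $\bV=\bV_{X'}$, and
uses the independence of $\bV_x$ and $X'$. In an SCM, consistency is a lemma
which compares the solutions of different models at the same noise value; see
the composition property of \citet{galles}, or the inductive proof for
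conditional interventions in the appendix of \citet{bandits}. This route is the
nearest to ours, and our saving over it is modest. We use the same
independence, but dispense with the copies and with the consistency lemma.

What replaces them is the observation that conditioning an SCM alters its noise
distribution and keeps its equations. We borrow this from the abduction step in
the computation of counterfactuals (\citealp[Section~7.1]{pearl};
\citealp[Section~6.4]{peters}). Finally, \citet[Definition~2.3]{park}
\emph{define} a stochastic intervention as a mixture of atomic ones. This
builds \eqref{eq:law} into their framework, but to transfer it to an SCM one
must still show that the mixture agrees with the assignment $X:=X'$.

\section{Discussion and Conclusion}
\label{sec:discussion}

The identities and bounds of \citet{simoes24} fall into two groups. Those which
mention $\dop(X=X')$ rest on the independence of the protocol from the noise.
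The others, including both chain rules, are averages of classical statements,
and would hold for any family of distributions indexed by $x$.

The proof of Theorem~\ref{thm:main} also shows how little is required of the
model. The noise variables may be dependent, so hidden confounding is allowed.
Acyclicity serves only to make the post-intervention distributions well
defined, which is needed even to state the theorem. One question which the
argument leaves open is that of a causal entropy in which conditioning precedes
the intervention. \citet{simoes24} raise this possibility, which calls for
counterfactuals.

\appendix

\section{Structural Causal Models}
\label{app:scm}

We follow \citet{peters} and \citet{simoes24}, except that we do not require
the noise variables to be independent of each other.

\begin{definition}[SCM, Solution and Entailed Distribution]
\label{def:scm}
An \emph{SCM} over $\bV=(V_1,\dots,V_d)$ consists of a distribution $p_{\bN}$
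for the noise variables $\bN=(N_1,\dots,N_d)$, and of assignments
\[
  V_j:=f_j(\PA_j,N_j),\qquad \PA_j\subseteq\{V_1,\dots,V_{j-1}\}.
\]
A \emph{solution} is a pair of random vectors $(\bV,\bN)$, on any probability
space, such that $\bN\sim p_{\bN}$ and the equations $V_j=f_j(\PA_j,N_j)$ hold
with probability one. The \emph{entailed distribution} is the distribution of
$\bV$ in a solution.
\end{definition}

The entailed distribution is well defined because the equations, read in order,
specify $\bV$ as a fixed function of $\bN$.

\begin{definition}[Atomic and Stochastic Interventions]
\label{def:int}
Let $\bM$ be the vector of noise variables of the endogenous variables outside
$X$, and let $p_{\bM}$ be its distribution in $\cC$. The following two models
keep the assignments of all variables outside $X$.
\begin{itemize}
  \item The model $\cC^{\dop(X=x)}$ has the assignment $X:=x$ and noise
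    $\bM\sim p_{\bM}$.\footnote{\citet{simoes24} write the constant $x$ as a
    noise variable with a point mass at $x$, which is equivalent.}
  \item The model $\cC^{\dop(X=X')}$ has the assignment $X:=X'$ and noise
    $(X',\bM)$, where $X'\sim p_{X'}$ and $\bM\sim p_{\bM}$ are independent.
\end{itemize}
Their entailed distributions are written $p^{\dop(X=x)}$ and $p^{\dop(X=X')}$.
\end{definition}

\section{Conditioning a Solution}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a solution of $\cC^{\dop(X=X')}$ and condition on $X=x$, that is, on
$X'=x$. All the equations still hold with probability one, and the one for $X$
now reads $X=x$. The noise $\bM$ still has distribution $p_{\bM}$, because it
is independent of $X'$. So the conditioned pair $(\bV,\bM)$ is a solution of
$\cC^{\dop(X=x)}$, which is \eqref{eq:law}. In particular,
\[
  H(Y\mid Z,\dop(X=x))=H(Y\mid Z,X=x,\dop(X=X')).
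\]
Now average over $x\sim p_{X'}$, which is the distribution of $X$ under
$\dop(X=X')$. By \eqref{eq:hc} on the left and \eqref{eq:split} on the right,
the result is \eqref{eq:main}.
\end{proof}

\section{Proofs for the Other Results on Causal Entropy}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
By \eqref{eq:main} and Definition~\ref{def:entropy}, the causal entropy is the
expectation of $-\log p^{\dop(X=X')}_{Y\mid X=x}(y)$ under
$p^{\dop(X=X')}_{X,Y}$. By \eqref{eq:law}, the probability inside the logarithm
is $p^{\dop(X=x)}_Y(y)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
Apply \eqref{eq:ineq} to $p^{\dop(X=x)}$ and average over $x\sim p_{X'}$. This
gives \eqref{eq:indep} and the first two inequalities of \eqref{eq:bounds}. An
average of non-negative gaps vanishes exactly when each gap of positive weight
does, which gives the equality case. Finally, by \eqref{eq:main} and
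\eqref{eq:ineq},
\[
  H_c(Y\mid\dop(X\sim X'))=H(Y\mid X,\dop(X=X'))\le H(Y\mid\dop(X=X')).
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain-h}]
Apply \eqref{eq:shannon} to $p^{\dop(X=x)}$ and average over $x\sim p_{X'}$.
\end{proof}

\section{Proofs for the Results on Causal Information Gain}

\begin{proof}[Proof of Proposition~\ref{prop:chain-i}]
Apply \eqref{eq:shannon} to the distribution entailed by $\cC$, subtract
\eqref{eq:chain-h}, and use \eqref{eq:ic} on each term.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mi}]
Apply $I(Y;Z)=H(Y)-H(Y\mid Z)$ to $p^{\dop(X=x)}$ and average over
$x\sim p_{X'}$.
\end{proof}

\end{document}
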